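# Learning Online Bipartite Matching on Product Distributions: Size-free Sample Complexity for Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many samples are needed to compete with the optimal online policy in edge-weighted stochastic bipartite matching. Online nodes arrive in a fixed, known order. Their weight vectors lie in $[0,1]^m$ and are drawn independently from unknown, non-identical distributions. There are two main results.

1. $O(\epsilon^{-2}\log\frac1\epsilon)$ samples per online node suffice to learn a policy whose expected weight is within $\epsilon\mu$ of the online optimum, where $\mu$ is the expected size of a maximum matching. The number of samples does not depend on the size of the graph and is optimal up to the factor $\log\frac1\epsilon$. For unweighted graphs, this gives a $(1-\epsilon)$-approximation in expectation.
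2. A *single* sample suffices to restrict the policy to $\mathrm{poly}(1/\epsilon)\cdot m$ edges at a loss of $\epsilon m$, both in expectation, provided that the policy may steer the restriction with a short message.

A size-free bound was known for one offline node (Jin et al., NeurIPS 2024). The results are information-theoretic, and the learning algorithm does not run in polynomial time.

## 1 Introduction

> *Plurality should not be posited without necessity.* — William of Ockham

Online stochastic matching is a basic model of allocation under uncertainty. There are $m$ offline nodes, such as ad slots, drivers, or items for sale. In each of $n$ rounds, an online node arrives and reveals a weight for every offline node. The decision maker must match it at once or lose it. When the arrivals are independent and their distributions are known, backward induction gives the optimal online policy. Papadimitriou, Pollner, Saberi, and Wajc [15] studied this policy as a benchmark and showed that it is PSPACE-hard to approximate within some constant factor.

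In practice the distributions are known only through data, for example the arrivals on past days. A large market has many nodes, but it need not have many days of relevant history. It therefore matters whether the required amount of data grows with the market.

### 1.1 Generalization from Independence

An online policy is a complex hypothesis: it may use different prices for each round and each of the $2^m$ sets of available nodes. Guo, Huang, Tang, and Zhang [10] showed that independence of the data can make such hypotheses learnable. Their bound for finite domains gives $n\cdot(1/\epsilon)^{O(m)}$ samples for error $\epsilon m$ in matching. For $m=1$, which is the prophet inequality setting, their bound for strongly monotone problems gives $\tilde O(n/\epsilon^2)$.

Jin, Kesselheim, Ma, and Singla [11] then showed that $O(1/\epsilon^2)$ samples suffice when $m=1$. Their proof uses the fact that the policy stays in one state until it stops, so the estimation errors form a single martingale. With many offline nodes, the policy chooses among exponentially many sequences of states and may favor those that look good by chance. A union bound over these sequences costs a factor logarithmic in the size of the graph.

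### 1.2 Our Contributions: Sample Complexity Independent of the Graph

This paper asks:

> *Can a fixed number of samples recover almost all the value of the optimal online policy, however large the market is?*

**Previous Works with Few Samples.** One sample suffices to obtain half of the *offline* optimum, both for a single item [17] and for matching and XOS valuations [6, 18]. Constantly many samples give nearly the best worst-case ratios in several single-item models [7]. These results recover a worst-case ratio, which can be far below what the optimal online policy achieves on a given instance. Near-optimal allocation from one sample is possible when capacities are large [9], because the online and offline optima are then close. We are not aware of an earlier size-free bound against the online optimum for matching with unit capacities.

**Our Results.** The answer is positive for bounded weights.

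**Informal Theorem.** *For independent arrivals in a fixed order with weights in $[0,1]$, $\tilde\Theta(1/\epsilon^2)$ samples are sufficient and necessary to lose, in expectation, at most $\epsilon$ per edge of a maximum matching. The bound does not depend on $n$, $m$, or the degrees.*

| Setting | Guarantee against the online optimum | This paper | Previous results |
|---|---|---|---|
| $m=1$, weights in $[0,1]$ | additive $\epsilon$ | $\tilde O(1/\epsilon^2)$ | $\tilde O(n/\epsilon^2)$ [10], $O(1/\epsilon^2)$ [11] |
| Any $m$, weights in $[0,1]$ | additive $\epsilon m$ | $\tilde\Theta(1/\epsilon^2)$, even for $\epsilon\mu$ | $n(1/\epsilon)^{O(m)}$ via [10] |
| Any $m$, unweighted | factor $1-\epsilon$ | $\tilde O(1/\epsilon^2)$ | factor $\frac12$ from one sample [6, 18] |

*Table 1: Samples per online node. In the results of this paper, the tilde hides only $\log\frac1\epsilon$.*

The union bound above is cheap if the policy may use only $O_\epsilon(m)$ edges. Our second result reduces every instance to this case.

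**Informal Theorem.** *In the same model, one sample suffices to build a rule that shortlists a few edges of each arrival. Some online policy uses only shortlisted edges and, in expectation, loses at most $\epsilon m$, sees $\mathrm{poly}(1/\epsilon)\cdot m$ shortlisted edges, and steers the rule with a message of length at most $\epsilon m$.*

The main idea is a no-arbitrage argument. Declare a small random fraction of the edges free and put a small toll on the others. An optimal policy pays the toll only if the offline node may be about to run out of comparable offers, since otherwise it would wait for a free one. Thus the useful edges are the free ones and those that arrive near a node's last chance.

Which moments are last chances depends on the distribution and on the random history. However, a sparse subsample of the rounds reduces the possibilities to a small family of *scenarios*. A weighted majority algorithm [13] learns to predict last chances from few corrections, and these corrections form the message. Repeating the construction brings the average degree down to a constant, and the losses form a convergent series.

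## 2 Preliminaries

### 2.1 Model

The offline nodes are $[m]$. In round $i\in[n]$, an online node of *type* $t_i\in[0,1]^m$ arrives, where $t_{ij}$ is the weight of edge $(i,j)$. The types follow a product distribution $\mathbf D=D_1\times\dots\times D_n$. The weights within one type may be arbitrarily correlated.

A *policy* sees the types in order and irrevocably matches each arrival to an available offline node or leaves it unmatched. It may be randomized. Let $h(\mathbf D)$ be the expected weight collected by policy $h$, and let $\mathrm{OPT}(\mathbf D)=\sup_h h(\mathbf D)$. The *regret* of $h$ is $\mathrm{OPT}(\mathbf D)-h(\mathbf D)\ge0$. By backward induction, side information that is independent of future types does not increase the optimum.

Let $\nu(\mathbf t)$ be the largest size of a matching of positive-weight edges, and let $\mu=\mathbb E[\nu(\mathbf t)]\le\min\{n,m\}$. A *sample* is one draw of $(t_1,\dots,t_n)$ from $\mathbf D$.

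### 2.2 Filters

**Definition 1.** A *filter* $F$ consists of the following.

- A *coin* $\omega_i$ for each round, drawn independently from a specified finite distribution. We call $x_i=(t_i,\omega_i)$ the *input* of round $i$, and write $x[j]$ for the weight that input $x$ gives to node $j$.
- A finite nonempty set $\Sigma$ of *transcripts* $\sigma=(\sigma_1,\dots,\sigma_n)$, with *lengths* $c(\sigma)\ge0$ satisfying $\sum_\sigma e^{-c(\sigma)}\le1$.
- *Lists* $\Lambda_i(\sigma_{<i},x)\subseteq[m]$.
- A set of *dead* rounds, in which the list is always empty. The other rounds are *live*.

An *$F$-policy* $\pi$ is a deterministic online rule. In round $i$, it sees $x_i$ and may match only to an available node in $\Lambda_i(\sigma_{<i},x_i)$. It then chooses a symbol $\sigma_i$ so that $\sigma_{\le i}$ is a prefix of a member of $\Sigma$. Which symbols are legal does not depend on the inputs.

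We write $\mathrm{val}(\pi)$ for the expected weight of $\pi$, and define
$$\mathrm{size}(\pi)=\mathbb E\sum_i|\Lambda_i(\sigma_{<i},x_i)|,\qquad \mathrm{len}(\pi)=\mathbb E\,c(\sigma).$$

### 2.3 Two Elementary Lemmas

For finite sets $A\subseteq P$ and $0<\eta\le1$, define the code length
$$\ell_\eta(A\mid P)=|A|\ln\tfrac1\eta+\eta|P|.$$

**Lemma 1.** $\sum_{A\subseteq P}e^{-\ell_\eta(A\mid P)}\le1$.

*Proof.* The sum equals $(1+\eta)^{|P|}e^{-\eta|P|}$. ∎

**Lemma 2.** $\mathbb E[\nu^2]\le\mu(1+\mu)$ *and* $\mathbb E\big[\frac1{1+\nu}\big]\le\frac7{1+\mu}$.

*Proof.* Let $\nu_{-i}$ be the value of $\nu$ after deleting round $i$. Then $\nu-\nu_{-i}\in\{0,1\}$ and $\sum_i(\nu-\nu_{-i})\le\nu$. The Efron–Stein inequality [4], in the form $\mathrm{Var}(\nu)\le\sum_i\mathbb E(\nu-\nu_{-i})^2$, gives $\mathrm{Var}(\nu)\le\mu$. This is the first claim.

For $\mu>0$, Chebyshev's inequality gives $\Pr[\nu<\mu/2]\le4/\mu$. Hence $\mathbb E[1/(1+\nu)]\le\min\{1,6/\mu\}\le7/(1+\mu)$. The case $\mu=0$ is trivial. ∎

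## 3 Learning a Near-optimal Online Policy

### 3.1 Sample Complexity Bounds

**Theorem 1.** *For any $n$, $m$, and $0<\epsilon\le\frac12$, there is a learning algorithm that takes $O(\epsilon^{-2}\log\frac1\epsilon)$ samples and returns a policy $h$ such that, for every product distribution $\mathbf D$ with weights in $[0,1]$,*
$$\mathbb E[h(\mathbf D)]\ge\mathrm{OPT}(\mathbf D)-\epsilon\mu.$$
*The constant in the $O(\cdot)$ is absolute.*

The proof has two ingredients. The first is the sparsification theorem, proved in Section 4.

**Theorem 2.** *Let $0<\zeta\le10^{-5}$, and let the types lie in a finite subset of $[0,1]^m$. There is a randomized procedure that maps one sample to a filter $F$ with the following property. For every product distribution $\mathbf D$, one can choose an $F$-policy $\pi$, depending on $\mathbf D$ and on the run of the procedure, such that*
$$\mathbb E\,\mathrm{val}(\pi)\ge\mathrm{OPT}(\mathbf D)-14\zeta m,\qquad \mathbb E\,\mathrm{size}(\pi)\le\zeta^{-40}m,\qquad \mathbb E\,\mathrm{len}(\pi)\le\zeta m.$$

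The learner knows $F$ but not $\pi$. The second ingredient, proved in Section 3.3, lets it compete with every $F$-policy.

**Lemma 3.** *Fix a filter $F$ on a finite type space, $b\ge e$, and $0<\epsilon\le\frac12$. From $N\ge\epsilon^{-2}\ln b$ samples, one can learn a policy $h$ such that, for every $F$-policy $\pi$,*
$$\mathbb E[h(\mathbf D)]\ge\mathrm{val}(\pi)-\frac{\mathrm{size}(\pi)}b-\epsilon\,\mathrm{len}(\pi)-2\epsilon\mu.$$

These two statements already give regret $O(\epsilon m)$. To replace $m$ by $\mu$, we hash the offline nodes, a device used in stochastic matching [1].

*Proof of Theorem 1.* It suffices to obtain regret $O(\epsilon\mu)$ when $\epsilon\le\frac1{50}$. Let $T=\lceil1/\epsilon\rceil$, $\zeta=\epsilon^3$, and $\beta=\Pr[\nu\ge1]\le\mu$.

*Step 1: almost empty graphs.* Draw $T$ samples. If none has a positive-weight edge, return the policy that takes the heaviest edge in the first round that has a positive-weight edge. After that round, any policy collects at most $\mu$ more in expectation. So this policy has regret at most $\beta\mu$, and this case contributes at most $(1-\beta)^T\beta\mu\le\epsilon\mu$ to the expected regret. Otherwise we continue, which happens with probability at most $\min\{1,T\mu\}$.

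*Step 2: hashing.* Draw another sample, let $\nu_0$ be its value of $\nu$, and set $m'=T(1+\nu_0)$. Put the offline nodes independently and uniformly into $m'$ buckets. Give each bucket the largest weight among its members, and allow each bucket to be matched once. A policy for the buckets can be run on the original instance with the same weight, and hashing does not increase $\mu$.

Conversely, we can imitate the original optimal policy and skip matches to used buckets. The loss is at most the number of colliding pairs in its matching. By Lemma 2, the expected loss is at most
$$\mathbb E[\nu^2]\cdot\mathbb E[1/m']\le7\epsilon\mu.$$

*Step 3: learning.* Round the weights down to multiples of $\zeta$, losing at most $\zeta m'$. Build a filter from one new sample by Theorem 2. Then apply Lemma 3 with fresh samples and $b=\zeta^{-41}$. The expected loss in this step is at most $17\zeta m'+2\epsilon\mu$.

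Since $\mathbb E[m']\le2(1+\mu)/\epsilon$, the expected regret conditioned on passing Step 1 is at most $9\epsilon\mu+34\epsilon^2(1+\mu)$. The overall expected regret is therefore at most
$$10\epsilon\mu+34\epsilon^2\mu+34\epsilon^2T\mu\le79\epsilon\mu.$$
The number of samples is $T+2+\lceil123\,\epsilon^{-2}\ln\frac1\epsilon\rceil$. ∎

The following lower bound is a standard direct-sum argument, given in Appendix A.

**Theorem 3.** *Let $m\ge1$, $n=2m$, $0<w\le\frac12$, and $0<\epsilon\le\frac1{32}$. Any learning algorithm with at most $1/(8192\,w\epsilon^2)$ samples has expected regret at least $4\epsilon wm$ on some product distribution with weights in $\{0,w,1\}$, $\mu=m$, and $\mathrm{OPT}\le\frac32wm$.*

Taking $w=\frac12$ shows that Theorem 1 is tight up to the factor $\log\frac1\epsilon$ for every $m$. Letting $w\to0$ shows that its error $\epsilon\mu$ cannot be replaced by $\epsilon\cdot\mathrm{OPT}$ for general weights in $[0,1]$.

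### 3.2 Applications

**Multiplicative Approximation.**

**Corollary 1.** *Let $0<\epsilon\le\frac12$ and $H\ge1$. If all weights lie in $\{0\}\cup[1/H,1]$, then $O\big(\frac{H^2}{\epsilon^2}\log\frac H\epsilon\big)$ samples suffice to learn a policy with $\mathbb E[h(\mathbf D)]\ge(1-\epsilon)\mathrm{OPT}(\mathbf D)$. Unweighted matching is the case $H=1$.*

*Proof.* The greedy policy finds a maximal matching of positive-weight edges, so $\mathrm{OPT}\ge\mu/(2H)$. Apply Theorem 1 with accuracy $\epsilon/(2H)$. ∎

**High Probability.**

**Corollary 2.** *Let $0<\epsilon,\delta\le\frac12$. For weights in $[0,1]$, $O(\epsilon^{-2}\log\frac1\epsilon\log\frac1\delta)$ samples suffice for regret at most $\epsilon m$ with probability at least $1-\delta$.*

*Proof.* Run Theorem 1 with accuracy $\epsilon/4$, independently $\lceil\log_2\frac2\delta\rceil$ times. By Markov's inequality, each run has regret at most $\epsilon m/2$ with probability at least $\frac12$. By Hoeffding's inequality, $O(\epsilon^{-2}\log\frac1\delta)$ further samples estimate the values of all these policies within $\epsilon m/4$, with probability at least $1-\delta/2$. Return the policy with the best estimate. ∎

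**Capacities.** An offline node with integer capacity can be split into copies. The number of samples does not depend on $m$, so Theorem 1 and Corollary 1 hold for arbitrary capacities, with $\mu$ measured after splitting.

### 3.3 Learning within a Filter: Proof of Lemma 3

We use a penalized version of the product empirical reward maximizer of [10]. The analysis combines the backward martingale of [11] with an Occam's razor argument [3, 14]. The independence behind that martingale is also used for finite-horizon Markov decision processes [12].

**The Algorithm.** Replace every list with more than $b$ nodes by the empty list. Charge a fee $\phi_i=|\Lambda_i|/b\in[0,1]$ in round $i$, and let $\Phi=\sum_i\phi_i$. The *payoff* of a run is
$$P=\text{weight}-\Phi-\epsilon\,c(\sigma).$$
If $\pi$ skips its matches in rounds whose lists were emptied, its expected payoff is at least
$$P^*:=\mathrm{val}(\pi)-\mathrm{size}(\pi)/b-\epsilon\,\mathrm{len}(\pi).$$

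Attach independent coins to the samples. Write $\hat{\mathbb E}_i$ for the average over the $N$ sample inputs of round $i$, and $\mathbb E_i$ for the expectation over a fresh input. A *state* $(S,\sigma_{<i})$ consists of the available nodes and the transcript so far. Starting from $\hat V_{n+1}(S,\sigma)=-\epsilon c(\sigma)$, define
$$
\begin{aligned}
W_i(S,\sigma_{<i})&=\max_{\sigma_i}\hat V_{i+1}(S,\sigma_{\le i}),\\
g_i(x)&=\max\Big\{0,\ \max_{j\in S\cap\Lambda_i(\sigma_{<i},x)}\big(x[j]-W_i(S,\sigma_{<i})+W_i(S\setminus\{j\},\sigma_{<i})\big)\Big\},\\
\hat V_i(S,\sigma_{<i})&=W_i(S,\sigma_{<i})+\hat{\mathbb E}_if_i,\qquad\text{where } f_i=g_i-\phi_i.
\end{aligned}
$$
Here $g_i$, $\phi_i$, and $f_i$ depend on the state. The learned policy $h$ matches to a maximizing node when $g_i(x_i)>0$. It then chooses a maximizing symbol for its new available set.

The function $\hat V_i$ is the optimal continuation payoff on the product empirical distribution, so it is nondecreasing in $S$. Hence $g_i\in[0,1]$, and $h$ uses only positive-weight edges.

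Let $\hat V$ be the value at the initial state. Averaged over the samples, a draw from the product empirical distribution has the true distribution. Therefore $\mathbb E\hat V\ge P^*$.

Along a run of $h$, the recursion telescopes to $P=\hat V+\sum_i(f_i(x_i)-\hat{\mathbb E}_if_i)$. Each $x_i$ is independent of the samples and of the current state, so
$$\mathbb E P\ge P^*-\mathbb E\sum_i(\hat{\mathbb E}_i-\mathbb E_i)f_i.\tag{1}$$

**One Path.** A *path* $z=(M,\sigma)$ is a matching together with a transcript. It determines the state in every round. Define
$$Z(z)=\sum_i\big((\hat{\mathbb E}_i-\mathbb E_i)f_i-\epsilon\,\mathbb E_if_i^2\big),$$
where $f_i$ is taken at the state given by $z$.

For a fixed path, $f_i$ depends only on the samples of later rounds. Since $|f_i|\le1$, we have $\mathbb E_ie^{\epsilon f_i}\le\exp(\epsilon\mathbb E_if_i+\epsilon^2\mathbb E_if_i^2)$. Integrating out the samples of rounds $1,2,\dots,n$, in this order, gives
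$$\mathbb E\,e^{\epsilon NZ(z)}\le1.\tag{2}$$

**All Paths.** Fix the real inputs, which are independent of the samples. Give each path that is legal for these inputs the length
$$\ell(z)=c(\sigma)+|M|\ln b+\Phi.$$
Given $\sigma$, the matching $M$ is a subset of the listed edges. So Lemma 1 with $\eta=1/b$ shows $\sum_ze^{-\ell(z)}\le1$.

Let $\hat z$ be the path taken by $h$. By (2), $\mathbb E\,e^{\epsilon NZ(\hat z)-\ell(\hat z)}\le1$. Jensen's inequality and $\mathbb E|M|\le\mu$ give
$$\mathbb EZ(\hat z)\le\frac{\mathbb E\,\ell(\hat z)}{\epsilon N}\le\epsilon\big(\mathbb E\,c(\sigma)+\mu+\mathbb E\Phi\big).$$
Further, $f_i^2\le g_i+\phi_i$ implies $\mathbb E\sum_i\mathbb E_if_i^2\le\mu+\mathbb E\Phi$. Substituting both bounds into (1),
$$\mathbb EP\ge P^*-2\epsilon\mu-2\epsilon\,\mathbb E\Phi-\epsilon\,\mathbb E\,c(\sigma).$$
The weight equals $P+\Phi+\epsilon c(\sigma)$, and $2\epsilon\le1$. So the expected weight is at least $P^*-2\epsilon\mu$. ∎

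## 4 Sparsification from a Single Sample

### 4.1 Proof of Theorem 2

The filter is built by repeating one refinement step.

**Lemma 4.** *Let $L\ge10^5$ be an integer. Let $F$ be a random filter and $\pi$ an $F$-policy with*
$$\mathbb E\,\mathrm{size}(\pi)\le L^{40}m,\qquad\mathbb E\,\mathrm{len}(\pi)\le L^{-8}m.$$
*Suppose we have one sample type for each live round $i$, and that given $(F,\pi)$ these are independent draws from the $D_i$. There is a procedure, knowing neither $\mathbf D$ nor $\pi$, that produces a filter $F'$ admitting an $F'$-policy $\pi'$ with*
$$\mathbb E\,\mathrm{val}(\pi')\ge\mathbb E\,\mathrm{val}(\pi)-\frac{7m}L,\qquad\mathbb E\,\mathrm{size}(\pi')\le3L^{28}m,\qquad\mathbb E\,\mathrm{len}(\pi')\le L^{-6}m.$$
*The procedure reads the sample in a random set of live rounds, chosen independently of the sample. These rounds become dead, and dead rounds stay dead. Neither $F'$ nor $\pi'$ depends on the unread sample types.*

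*Proof of Theorem 2.* Start with the filter that has one transcript, of length zero, and lists all nodes. Let $\pi$ be an optimal policy, and let $L=\max\{n,\lceil1/\zeta\rceil\}$. While $L\ge1/\zeta$, apply Lemma 4 and replace $L$ by $L'=\lfloor L^{3/4}\rfloor$.

We have $3L^{28}\le(L')^{40}$ and $L^{-6}\le(L')^{-8}$, so the size and length assumptions are maintained. The sample is unread in all live rounds, so one sample serves every iteration.

The values of $L$ that we use are at least $1/\zeta$ and drop by a factor of at least two each time. Hence the total loss is at most $14\zeta m$. After the last iteration, the expected size is at most $(L')^{40}m\le\zeta^{-40}m$, and the expected length is at most $L^{-6}m\le\zeta m$. ∎

The rest of this section proves Lemma 4.

### 4.2 The Refined Filter

Set
$$\alpha=L^{-1},\quad\rho=L^{-12},\quad\gamma=L^{-20},\quad k=L^{28},\quad\eta=L^{-50},\quad\Theta=\{\tfrac1L,\tfrac2L,\dots,1\}.$$
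A *pair* is an element $a=(j,\theta)$ of $[m]\times\Theta$. The symbols $\Sigma$, $c$, and $\Lambda_i$ refer to the old filter $F$.

**Coins.** Add $m$ independent bits to the coin of each round, each equal to one with probability $\rho$. Edge $(i,j)$ is *free* if its bit is one.

**Labels.** Independently, make each live round a *probe* round with probability $\gamma$. Make each remaining live round a *plus* round with probability $\alpha$, a *minus* round with probability $\alpha$, and unlabeled otherwise. In each labeled round $i$, read the sample type and attach fresh coins to get an input $s_i$. All labeled rounds are dead in $F'$.

**Scenarios.** A *scenario* $y$ consists of an old transcript $\sigma\in\Sigma$ and a number $v_i\in\{0\}\cup\Theta$ for each probe round $i$. We require $v_i=0$ when $\Lambda_i(\sigma_{<i},s_i)$ is empty. In scenario $y$, probe round $i$ *wants* the pair $(j,\theta)$ if
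$$j\in\Lambda_i(\sigma_{<i},s_i)\quad\text{and}\quad s_i[j]\ge\theta+v_i.$$
A pair is *expired at round $i$* in $y$ if no probe round after $i$ wants it.

Define
$$c(y)=c(\sigma)+\ell_\eta\Big(\{(i,v_i):v_i>0\}\ \Big|\ \{i\text{ probe}:\Lambda_i(\sigma_{<i},s_i)\ne\emptyset\}\times\Theta\Big).$$
Give $y$ the initial *mass* $e^{-c(y)}$. By Lemma 1, the total initial mass is at most one.

**Transcripts.** A new transcript consists of an old transcript $\sigma$ and at most one *announcement* in each plus or minus round. An announcement in round $i$ is a pair $(j,\theta)$ with $j\in\Lambda_i(\sigma_{<i},s_i)$. The new length is $c(\sigma)+\ell_\eta(A\mid P)$, where $A$ is the set of announced triples $(i,j,\theta)$ and $P$ is the set of triples permitted by $\sigma$. By Lemma 1, these lengths satisfy Definition 1.

Announcements update the masses:

- In a plus round $i$, announcing $a$ doubles the mass of every scenario in which $a$ is expired at round $i$.
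- In a minus round $i$, announcing $a$ halves those masses.

A pair is *flagged at round $i$* if, just before that round, the scenarios in which it is expired at round $i$ carry at least a $\frac1{16L}$ fraction of the total mass. Thus the flags are determined by the earlier part of the new transcript.

**Lists.** Consider an unlabeled live round $i$ with input $x$. Take the flagged pairs $(j,\theta)$ with $j\in\Lambda_i(\sigma_{<i},x)$ and $x[j]\ge\theta$. Rank them in decreasing order of $x[j]-\theta$, with fixed tie-breaking. The new list consists of

- the nodes of the old list whose edges are free, and
- the nodes appearing in the first $k$ ranked pairs.

This completes the construction of $F'$. It uses neither $\mathbf D$ nor $\pi$.

### 4.3 A Policy for the Refined Filter

From now on, all conditional probabilities and independence statements are also conditioned on $(F,\pi)$.

Let $x_i=s_i$ in plus rounds, and let $x_i$ be the real input in all other rounds. The sequence $\mathbf x=(x_1,\dots,x_n)$ has the true input distribution. It is independent of the labels and of the sample inputs in probe and minus rounds. Let $G$ denote the set of probe rounds together with their sample inputs.

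**The Toll Process.** Simulate $\pi$ on $\mathbf x$, ignoring the new coins. This produces an old transcript $\sigma$ and old lists. Regard these lists as given from outside, and consider a second matching problem on them. The *net weight* of a listed edge is its weight if it is free, and its weight minus $3/L$ otherwise.

Let $V_i(S)$ be the optimal expected net weight after round $i$ with available set $S$, given $x_{\le i}$. It is nondecreasing in $S$ and does not depend on the new coins of rounds up to $i$.

The *toll process* is the following optimal policy for net weight. Let $S_i$ be its available set at the start of round $i$. The *price* of $j\in S_i$ is
$$p_{ij}=V_i(S_i)-V_i(S_i\setminus\{j\})\ge0.$$
The *surplus* $u_i\in[0,1]$ is the maximum of zero and of net weight minus price over the listed nodes in $S_i$. The process matches to a maximizing node exactly when $u_i>0$. A match on an edge that is not free is a *toll match*.

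The matches of $\pi$ are feasible in this problem. So the expected weight of the toll process is at least
$$\mathbb E\,\mathrm{val}(\pi)-3m/L.\tag{3}$$

**The True Scenario.** Given $x_{<i}$, let $u_i(x)$ be the surplus that input $x$ would have in round $i$. Let $v_i(x)$ be $u_i(x)$ rounded up to a multiple of $1/L$. We say that $x$ *wants* $(j,\theta)$ in round $i$ if
$$j\in\Lambda_i(\sigma_{<i},x)\quad\text{and}\quad x[j]\ge\theta+v_i(x).$$
This does not require $j$ to be available. Let $q_i(a)$ be the probability that a fresh input wants $a$ in round $i$. It is a function of $x_{<i}$, and it is zero in the dead rounds of $F$.

The *true scenario* $y^*$ consists of $\sigma$ and the numbers $v_i(s_i)$ for probe rounds $i$. It is a function of $(\mathbf x,G)$. By independence,
$$\Pr[\,a\text{ is expired at round }i\text{ in }y^*\mid\mathbf x\,]=\prod_{l>i}\big(1-\gamma q_l(a)\big).\tag{4}$$

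For a toll match $(i,j)$, let $\theta$ be $x_i[j]-v_i(x_i)$ rounded down to a multiple of $1/L$. Since $x_i[j]=p_{ij}+3/L+u_i$, we have
$$p_{ij}+1/L\le\theta\le1.\tag{5}$$
We call $(j,\theta)$ the *pair of the match*. The input $x_i$ wants this pair.

**The Policy $\pi'$.** The policy simulates $\pi$ and the toll process on $\mathbf x$, and writes the old transcript $\sigma$. It copies each match of the toll process that lies on the new list. It makes announcements as follows.

- In a plus round, if the toll process makes a toll match whose pair is not flagged, it announces that pair.
- In a minus round $i$, it takes the flagged pairs wanted by $s_i$, in a fixed order, and announces the $r_i$-th one if it exists.

The integers $r_i$ are independent and uniform in $[k]$. They are drawn in advance and fixed in the description of $\pi'$.

### 4.4 Bounding the Number of Announcements

The next lemma is the no-arbitrage argument.

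**Lemma 5.** *Fix $x_{\le i}$ such that round $i$ has a toll match with pair $a=(j,\theta)$. Then*
$$\Pr\Big[\sum_{l>i}q_l(a)\le\frac L\rho\ \Big|\ x_{\le i}\Big]\ge\frac1{2L}.$$

*Proof.* Call a round $l>i$ an *opportunity* if $x_l$ wants $a$ and edge $(l,j)$ is free.

Suppose that node $j$ were still available after round $i$. We could follow the toll process, keeping $j$ aside, until the first opportunity $l$. There we match to $j$ and continue optimally from $S_l$. From round $l$ onward, this earns in expectation
$$x_l[j]+V_l(S_l)\ge\theta+u_l+V_l(S_l),$$
whereas the toll process earns $u_l+V_l(S_l)$. Therefore
$$p_{ij}\ge\theta\cdot\Pr[\text{there is an opportunity}\mid x_{\le i}].$$
By (5), with probability at least $1-p_{ij}/\theta\ge1/L$ there is no opportunity.

After round $i$, node $j$ is unavailable in the toll process. So the bit of edge $(l,j)$ affects neither $u_l$ nor the old list. Given the past, round $l$ is thus an opportunity with probability exactly $\rho q_l(a)$. It follows that
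$$\mathbf 1[\text{no opportunity up to round }l]\cdot\exp\Big(\rho\sum_{i<l'\le l}q_{l'}(a)\Big)$$
is a supermartingale starting at one. Hence the probability that there is no opportunity and $\sum_{l>i}q_l(a)>L/\rho$ is at most $e^{-L}\le\frac1{2L}$. Subtracting this from $1/L$ proves the lemma. ∎

Let $A^+$ and $A^-$ be the numbers of announcements in plus and minus rounds. Let $B^+$ and $B^-$ count those among them whose pair is expired in $y^*$ at the round of the announcement. Plus announcements often help the true scenario, and minus announcements rarely hurt it.

**Lemma 6.** $\mathbb EB^+\ge\frac1{4L}\mathbb EA^+-L^{-8}m$ *and* $\mathbb EB^-\le L^{-8}m$.

*Proof.* Consider a toll match in round $i$ with pair $a$. Let $\mathcal A$ be the event in Lemma 5, and let $\mathcal E$ be the event that $a$ is expired at round $i$ in $y^*$. By (4),
$$\Pr[\mathcal A\setminus\mathcal E\mid x_{\le i}]\le\gamma L/\rho=L^{-7}.$$
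Call the match *exceptional* if $\Pr[\mathcal E\mid x_{\le i},G]<\frac1{4L}$.

The event $\mathcal A$ depends only on $\mathbf x$, so its probability remains at least $\frac1{2L}$ after conditioning on $G$. An exceptional match therefore has $\Pr[\mathcal A\setminus\mathcal E\mid x_{\le i},G]>\frac1{4L}$. By Markov's inequality over $G$, each toll match is exceptional with probability at most $4L^{-6}$. There are at most $m$ matches, so the expected number of exceptional matches in plus rounds is at most $4\alpha L^{-6}m$.

Whether a plus announcement is made in round $i$, and which one, is determined by $x_{\le i}$, $G$, the labels, the sample inputs of minus rounds, and the integers $r_l$. Conditioning on all of these leaves the law of $x_{>i}$ unchanged. Hence each announcement of a non-exceptional match counts toward $B^+$ with conditional probability at least $\frac1{4L}$. This gives
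$$\mathbb EB^+\ge\frac1{4L}\big(\mathbb EA^+-4\alpha L^{-6}m\big),$$
which is the first claim.

For the second claim, condition on $(\mathbf x,G)$, which fixes $y^*$. A minus announcement of $a$ in round $i$ requires three things: the round is a minus round, $s_i$ wants $a$, and $r_i$ takes one particular value. This has probability at most $\alpha q_i(a)/k$. By (4),
$$\mathbb EB^-\le\frac\alpha k\,\mathbb E\sum_a\sum_iq_i(a)\prod_{l>i}\big(1-\gamma q_l(a)\big).$$
The inner sum telescopes to at most $1/\gamma$, and there are $mL$ pairs. So $\mathbb EB^-\le\frac{\alpha mL}{k\gamma}=L^{-8}m$. ∎

**Lemma 7.** $\mathbb E[A^++A^-]\le128L^{-7}m$.

*Proof.* We first bound $c(y^*)$. In a probe round, $s_i$ is independent of $\mathbf x$ and distributed as $x_i$. Positive surplus occurs at most $m$ times in the toll process. So in expectation, at most $\gamma m$ probe rounds have $v_i(s_i)>0$, and at most $\gamma L^{40}m$ have a nonempty list. Thus
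$$\mathbb E\,c(y^*)\le L^{-8}m+50\gamma m\ln L+\eta\gamma L^{41}m\le2L^{-8}m.$$

Next we use the weighted majority potential. A plus announcement concerns an unflagged pair, so it multiplies the total mass by at most $1+\frac1{16L}$. A minus announcement concerns a flagged pair, so it multiplies the total mass by at most $1-\frac1{32L}$. Comparing the final mass of $y^*$ with the final total mass gives
$$e^{-c(y^*)}\,2^{B^+-B^-}\le\exp\Big(\frac{A^+}{16L}-\frac{A^-}{32L}\Big).$$
Since $\frac12\le\ln2\le1$, this implies
$$\frac{B^+}2-\frac{A^+}{16L}+\frac{A^-}{32L}\le c(y^*)+B^-.$$
Taking expectations and applying Lemma 6,
$$\frac{\mathbb EA^+}{16L}+\frac{\mathbb EA^-}{32L}\le4L^{-8}m.$$
Multiplying by $32L$ proves the lemma. ∎

### 4.5 Proof of Lemma 4

Let $U$ be the number of non-probe rounds with a toll match whose pair is not flagged. Let $R_i(x)$ be the number of flagged pairs that $x$ wants in round $i$, and set
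$$R=\sum_{i\text{ not probe}}\min\{R_i(x_i),k\}.$$

The flags at round $i$ depend only on $G$ and on earlier rounds. In a live non-probe round, the label is independent of the flags and of $\mathbf x$. In a minus round, $s_i$ and $x_i$ have the same law given $G$ and the earlier rounds. Hence
$$\mathbb EA^+=\alpha\,\mathbb EU,\qquad\mathbb EA^-=\frac\alpha k\,\mathbb ER.$$
By Lemma 7,
$$\mathbb EU+\frac{\mathbb ER}k\le128L^{-6}m\le\frac mL.\tag{6}$$

**Value.** Consider a match of the toll process in an unlabeled round. If its edge is free, it is on the new list. Otherwise, note that the flagged pairs wanted by $x_i$ are exactly the ranked pairs with $x_i[j]-\theta\ge v_i(x_i)$, so they form a prefix of the ranking. A toll match is therefore on the new list whenever its pair is flagged and $R_i(x_i)\le k$.

So $\pi'$ misses at most $U+R/k$ matches in unlabeled rounds. In expectation it misses at most $(\gamma+2\alpha)m\le3m/L$ matches in labeled rounds. Each match has weight at most one, so (3) and (6) give
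$$\mathbb E\,\mathrm{val}(\pi')\ge\mathbb E\,\mathrm{val}(\pi)-7m/L.$$

**Size.** Free edges contribute at most $\rho L^{40}m=L^{28}m$ in expectation. Ranked pairs contribute at most $k$ nodes in each of the at most $m$ rounds in which the toll process matches. In every other round, $v_i(x_i)=0$, so all ranked pairs are wanted and they contribute at most $\min\{R_i(x_i),k\}$. By (6),
$$\mathbb E\,\mathrm{size}(\pi')\le L^{28}m+km+\mathbb ER\le3L^{28}m.$$

**Length.** The expected number of permitted triples is at most $2\alpha L\cdot L^{40}m$. By Lemma 7 and $L\ge10^5$,
$$\mathbb E\,\mathrm{len}(\pi')\le L^{-8}m+128L^{-7}m\cdot50\ln L+2L^{-10}m\le L^{-6}m.$$

The claims about dead rounds and unread sample types hold by construction. ∎

## 5 Future Directions and Other Related Works

**Matching Sparsifiers and Advice.** Constant-degree subgraphs preserve the expected maximum matching when edges are realized independently with known probabilities [1, 2]. Theorem 2 is in the same spirit, but it preserves the value of an online policy and does not know the distribution. Dürr, Konrad, and Renault [8] showed that $O_\epsilon(1)$ advice bits per node give a nearly maximum online matching, using an oracle that knows the whole input. The messages in this paper are produced online. It would be interesting to know whether they can be dispensed with.

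**Simpler Learners.** We do not know whether the unmodified product empirical reward maximizer of [10] has size-free sample complexity for matching. We also leave open whether the factor $\log\frac1\epsilon$ is necessary.

**Computation and Incentives.** With known distributions, polynomial-time algorithms obtain more than half of the online optimum [5, 15]. Our learner enumerates scenarios and solves an exponentially large dynamic program. Its lists also depend on the reported weights, so it need not be truthful. Rubinstein and Singla [16] obtain a truthful, efficient $(\frac12-\epsilon)$-approximation to the offline optimum from $O_\epsilon(\log\log m)$ samples. Whether a truthful mechanism can approach the online optimum from constantly many samples is not resolved here.

**Beyond Matching.** Lemma 5 uses the fact that an offline node kept aside can serve a later arrival by itself. This fails when each request needs a bundle of resources. Matching with edge arrivals and combinatorial auctions with small bundles are natural next cases.

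## References

[1] S. Assadi, S. Khanna, and Y. Li. The stochastic matching problem with (very) few queries. EC 2016.

[2] S. Behnezhad, M. Derakhshan, and M. Hajiaghayi. Stochastic matching with few queries: $(1-\epsilon)$ approximation. STOC 2020.

[3] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Occam's razor. *Information Processing Letters*, 1987.

[4] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[5] M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, and D. Wajc. New philosopher inequalities for online Bayesian matching, via pivotal sampling. SODA 2025.

[6] A. Cristi and J. Zhang. An optimal single-sample prophet inequality for XOS valuations. arXiv:2612.38511.

[7] A. Cristi and B. Ziliotto. Prophet inequalities require only a constant number of samples. STOC 2024.

[8] C. Dürr, C. Konrad, and M. Renault. On the power of advice and randomization for online bipartite matching. ESA 2016.

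[9] R. Ghuge, S. Singla, and Y. Wang. Single-sample and robust online resource allocation. STOC 2025.

[10] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. COLT 2021. arXiv:1911.11936.

[11] B. Jin, T. Kesselheim, W. Ma, and S. Singla. Sample complexity of posted pricing for a single item. NeurIPS 2024. arXiv:2406.00819.

[12] G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. arXiv:2005.12900.

[13] N. Littlestone and M. Warmuth. The weighted majority algorithm. *Information and Computation*, 1994.

[14] D. McAllester. Some PAC-Bayesian theorems. *Machine Learning*, 1999.

[15] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. *Mathematics of Operations Research* 49(3), 2024.

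[16] A. Rubinstein and S. Singla. Improved combinatorial auctions with and without samples. arXiv:2610.17517.

[17] A. Rubinstein, J. Z. Wang, and S. M. Weinberg. Optimal single-choice prophet inequalities from samples. ITCS 2020.

[18] Optimal single-sample prophet inequalities for matching with vertex arrivals and combinatorial auctions with XOS valuations. arXiv:2612.42074.

## Appendix A. Lower Bound: Proof of Theorem 3

Let $\kappa=16\epsilon\le\frac12$, and choose signs $z_1,\dots,z_m\in\{\pm1\}$ independently and uniformly. Round $2j-1$ has weight $w$ for node $j$. Round $2j$ has weight one for node $j$ with probability $w(1+\kappa z_j)$, and weight zero otherwise. All other weights are zero. Then $\mu=m$ and $\mathrm{OPT}\le\frac32wm$.

The optimal policy takes the edge in round $2j-1$ exactly when $z_j=-1$. Each wrong decision costs at least $w\kappa$ in expectation, and these costs add over the nodes.

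Given the other signs, this decision depends on $z_j$ only through the $N$ samples of round $2j$. Bounding the Kullback–Leibler divergence by the $\chi^2$-divergence, the two possible laws of one such sample have divergence at most
$$\frac{(2w\kappa)^2}{w(1-\kappa)\big(1-w(1-\kappa)\big)}\le16w\kappa^2.$$
If $N\le1/(8192w\epsilon^2)=1/(32w\kappa^2)$, Pinsker's inequality bounds the total variation distance between the two laws of the $N$ samples by $\frac12$. Each decision is therefore wrong with probability at least $\frac14$.

Averaged over the signs, the expected regret is at least $mw\kappa/4=4\epsilon wm$. Some choice of signs attains this bound. ∎
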